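\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\title{Accelerated Frank-Wolfe Algorithms with Away-Steps\\ Using One Sample and One Oracle Call per Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a stochastic Frank-Wolfe algorithm with away-steps for minimizing an average of $n$ smooth convex functions over a polytope, under quadratic growth. An iteration samples one index and calls the linear oracle once. Periodic full gradients included, it evaluates at most four component gradients on average. The algorithm reaches relative accuracy $\epsilon$ with probability $1-\omega$ in $O((n+\sqrt{n\bar\kappa}+K\sqrt\kappa)\log\frac1{\epsilon\omega})$ iterations. Here $\kappa$ is the condition number of the objective, $\bar\kappa$ is its analogue for the mean smoothness of the components, and $K$ depends only on the polytope. This improves the linear convergence theorem of Goldfarb, Iyengar and Zhou: the batches do not grow, nothing is assumed about drop steps, and the rate is accelerated. It also answers their question on variance reduction. On a product of polytopes, one block oracle call per iteration suffices, and $K$ is the sum of the constants of the blocks.
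\end{abstract}

\section{Introduction}
\subsection{Motivations}
Many estimation problems take the form
\begin{align}
\min_{\x\in\cP}\Big\{F(\x)\equiv\frac1n\sum_{i=1}^nF_i(\x)\Big\},\label{P}\tag{P}
\end{align}
where $n$ is large and $\cP$ is a polytope on which linear minimization is much cheaper than projection. Each difficulty has its own linearly convergent remedy. Variance reduction works with one sample per iteration, but it projects. The Frank-Wolfe (FW) algorithm with away-steps works with one linear minimization per iteration, but it reads all the data each time.

Goldfarb, Iyengar and Zhou \cite{GIZ16} ran the away-step algorithm on sampled gradients and proved linear convergence in expectation. Their batch grows until it is the whole data set, and their theorem assumes that the probability of a drop step decays geometrically. They asked whether the variance reduction of \cite{JZ13} can yield a fully stochastic away-step algorithm that converges linearly with high probability. One obstacle is that an away-step is a discontinuous function of the gradient estimate, so an unbiased estimate does not give an unbiased step. We answer the question affirmatively by keeping the away-step rule and changing the vector to which it is applied.

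\subsection{Contributions}
Theorem \ref{thm:main} gives accelerated linear convergence, in expectation and with high probability, for any fixed batch size. It covers every problem treated in \cite{GIZ16}. With a suitable ratio of samples to oracle calls, halving the expected error costs
\[
O(n+\sqrt{n\bar\kappa})\ \text{ component gradients}\qquad\text{and}\qquad O(K\sqrt\kappa)\ \text{ oracle calls}.
\]
The first count is that of the optimal projection-based methods and does not involve $K$. The second is smaller by a factor $\sqrt\kappa$ than the standard bound for away-steps with exact gradients. Theorem \ref{thm:block} extends the result to block-coordinate problems. Theorems \ref{thm:stream} and \ref{thm:free} treat streaming data and unknown constants.

The main new tool is Lemma \ref{lem:regret}. It shows that one away-step can replace each projection, with no inner accuracy test and no logarithmic loss, if the step aims about $K$ iterations ahead.

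\subsection{Related Work}
Linear convergence of FW \cite{FW56} with away-steps on polytopes was developed in \cite{GM86,GH16,LJJ15,BS17,PR19}. The closest stochastic result is \cite{GIZ17}. It removes the drop-step assumption of \cite{GIZ16} when every $F_i$ is strongly convex, but its batches grow geometrically. The variance-reduced FW and sliding methods of \cite{HL16,N20,WGH21,BDG23} apply to general convex sets, and their oracle bounds are polynomial in $1/\epsilon$. Table \ref{tab} compares the guarantees.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Method & Component gradients & Oracle calls\\
\hline
Away-steps, exact gradients \cite{LJJ15,BS17} & $nK\kappa\log(1/\epsilon)$ & $K\kappa\log(1/\epsilon)$\\
Semi-stochastic, drop-step assumption \cite{GIZ16} & $nK\kappa\log(1/\epsilon)$ & $K\kappa\log(1/\epsilon)$\\
Growing batches \cite{GIZ17} & a power of $1/\epsilon$ & $K\kappa\log(1/\epsilon)$\\
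STORC, strongly convex case \cite{HL16} & $(n+\bar\kappa^2)\log(1/\epsilon)$ & $\bar LD^2/\epsilon$\\
Corollary \ref{cor}(b) & $(n+\sqrt{n\bar\kappa})\log(1/\epsilon)$ & $K\sqrt\kappa\log(1/\epsilon)$\\
\hline
\end{tabular}
\caption{Orders of the bounds for small $\epsilon$, in the notation of Section 2.1. Several earlier bounds are stated with constants larger than $K$, $\kappa$, $\bar\kappa$ or $\bar L$.}\label{tab}
\end{table}

With exact gradients, away-step methods have been accelerated locally \cite{DCP20}, and globally by using them as inner solvers at the cost of a logarithmic factor \cite{G25}. Nesting such a solver in a mini-batch accelerated method should give Corollary \ref{cor}(b) up to a logarithm, although we have not found this worked out. Other deterministic methods have oracle bounds that are not comparable with ours. Those of \cite{G26} depend on the optimal face and use a face-constrained oracle. Cutting-plane methods depend on the dimension in place of $K$ and have heavier iterations \cite{LSV18}; see also \cite{Log26}.

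Block-coordinate FW is due to \cite{LJJSP13}, and \cite{O16} discusses the difficulty that drop steps cause for its away-step version. Linear convergence without a drop-step assumption was proved in \cite{BRZ23}, with exact partial gradients and a complexity linear in $\kappa$.

Several of our ingredients are borrowed. The gradient estimator is that of \cite{JZ13,XZ14}. Its variance is cancelled by the negative momentum of \cite{AZ18}, which was combined with dual averaging in \cite{SJM20}. Following a dual averaging sequence with one oracle call per round goes back to \cite{HK12,GH16}. Gradient predictions \cite{RS13} were used for acceleration in \cite{C19,JRGS20} and within FW in \cite{MP25}. Taking drop steps without new oracle calls is in the spirit of \cite{BPTW19,BRZ23}. What we add is a prediction over a horizon of order $K$, and the potential function that analyzes it.

\subsection{Notation}
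Points of $\mathbb R^p$ are set in bold, $\x^{(k)}$ is the $k$-th iterate, and $\x_{[j]}$ is the $j$-th block. All norms are Euclidean. We write $F^*$ and $\cP^*$ for the optimal value and the optimal set of \eqref{P}, and $H(\x)=F(\x)-F^*$. The symbol $O(\cdot)$ hides only absolute constants.

\section{Stochastic Away-Step Method for Empirical Risk Minimization}
\subsection{Problem description, notation and assumptions}
Let $\cP\subset\mathbb R^p$ be a polytope with vertex set $V$ and diameter $D>0$. The oracle $\mathcal O(\mb c)$ returns a vertex minimizing $\ip{\mb c}{\cdot}$. Each $F_i:\mathbb R^p\to\mathbb R$ is convex with an $L_i$-Lipschitz gradient, $L_i>0$, and $\nabla F$ is $L$-Lipschitz. We assume quadratic growth: for some $\mu>0$,
\begin{align}
H(\x)\ge\frac\mu2\,\mathrm{dist}(\x,\cP^*)^2\qquad\text{for all }\x\in\cP.\label{qg}
\end{align}
Put $\bar L=\frac1n\sum_iL_i$, $\kappa=L/\mu$ and $\bar\kappa=\bar L/\mu$. The gradient of $F$ is $\bar L$-Lipschitz, and that of $F_i$ is $nL$-Lipschitz because $nF-F_i$ is convex. After decreasing the constants if necessary, we therefore assume $\mu\le L\le\bar L\le nL$.

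The facial distance \cite{PR19} of $\cP$, which equals its pyramidal width \cite{LJJ15}, is
\[
\delta=\min\{\mathrm{dist}(\mathcal G,\mathrm{conv}(V\setminus\mathcal G)):\ \mathcal G\text{ a nonempty proper face of }\cP\}\in(0,D].
\]
We set $K=4D^2/\delta^2\ge4$. Any larger number may be used instead.

\medskip\noindent\textbf{Remark:} The problems of \cite{GIZ16} have $F_i(\x)=f_i(\mb a_i^\top\x)+\ip{\mb b}{\x}$, with each $f_i$ smooth and strongly convex. For these there is a finite $\kappa_0$ such that $\mathrm{dist}(\x,\cP^*)^2\le\kappa_0H(\x)$ on $\cP$; see \cite{BS17} and \cite[Lemma 5]{GIZ16}. Thus \eqref{qg} holds with $\mu=2/\kappa_0$.

\subsection{The Main Result}
Procedure AS moves a feasible point $\z$ toward a target $\y$, which need not be feasible. It first takes drop steps for as long as they are available, without calling the oracle. It then takes one ordinary step of the away-step algorithm on $\frac12\norm{\cdot-\y}^2$.

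\begin{algorithm}[h]
\caption{Procedure AS}\label{alg:as}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a target $\y$ and a convex combination $\z=\sum_{\mb v\in U}\lambda_{\mb v}\mb v$, with $U\subset V$ and all $\lambda_{\mb v}>0$.
\STATE Set $\mb c=\z-\y$ and choose $\mb u\in\arg\max_{\mb v\in U}\ip{\mb c}{\mb v}$. If $|U|>1$, set $\gamma_{\mb u}=\lambda_{\mb u}/(1-\lambda_{\mb u})$.
\STATE If $|U|>1$ and $\ip{\mb c}{\mb u-\z}\ge\gamma_{\mb u}\norm{\mb u-\z}^2$, replace $\z$ by $\z+\gamma_{\mb u}(\z-\mb u)$, which drops $\mb u$, and go to line 2.
\STATE Compute $\mb p=\mathcal O(\mb c)$.
\STATE If $\ip{\mb c}{\mb p+\mb u-2\z}\le0$, set $(\mb d,\gamma_{\max})=(\mb p-\z,1)$. Otherwise set $(\mb d,\gamma_{\max})=(\z-\mb u,\gamma_{\mb u})$.
\STATE \textbf{Return:} $\z+\gamma\mb d$, where $\gamma=\min\{-\ip{\mb c}{\mb d}/\norm{\mb d}^2,\gamma_{\max}\}$, or $\gamma=0$ if $\mb d=\mb 0$.
\end{algorithmic}
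\end{algorithm}

The weights are updated as usual. A step $\gamma$ toward $\mb p$ multiplies them by $1-\gamma$ and adds $\gamma$ to $\lambda_{\mb p}$. A step $\gamma$ away from $\mb u$ multiplies them by $1+\gamma$ and subtracts $\gamma$ from $\lambda_{\mb u}$. Vertices of weight zero leave $U$.

\begin{algorithm}[h]
\caption{One Epoch of the Stochastic Frank-Wolfe Algorithm with Away-Steps}\label{alg:epoch}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\x^{(0)}\in\cP$ with a vertex representation, $\eta>0$, $\theta\ge1$, and positive integers $T,m,r$.
\STATE Set $\alpha=32\eta\theta L$, $\beta=48\eta\bar L/m$ and $\ell=\lceil n/m\rceil$.
\STATE Set $\z^{(0)}=\y^{(0)}=\bar\x^{(0)}=\w^{(1)}=\x^{(0)}$ and $\bar\g^{(0)}=\g^{(0)}=\nabla F(\x^{(0)})$.
\FOR{$k=1,\dots,T$}
\STATE Obtain $\z^{(k)}$ from $\z^{(k-1)}$ by $r$ applications of AS with target $\y^{(k-1)}-2\eta\theta\,\bar\g^{(k-1)}$.
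\STATE Set $\x^{(k)}=(\z^{(k)}+\alpha\bar\x^{(k-1)}+\beta\w^{(k)})/(1+\alpha+\beta)$.
\STATE Draw $i_1,\dots,i_m$ independently, each equal to $i$ with probability $L_i/(n\bar L)$, and set
\[\g^{(k)}=\nabla F(\w^{(k)})+\frac1m\sum_{l=1}^m\frac{\bar L}{L_{i_l}}\big\{\nabla F_{i_l}(\x^{(k)})-\nabla F_{i_l}(\w^{(k)})\big\}.\]
\STATE Set $\y^{(k)}=\y^{(k-1)}-\eta\g^{(k)}$.
\STATE Set $\bar\g^{(k)}=(1-\frac1\theta)\bar\g^{(k-1)}+\frac1\theta\g^{(k)}$ and $\bar\x^{(k)}=(1-\frac1\theta)\bar\x^{(k-1)}+\frac1\theta\x^{(k)}$.
\STATE If $\ell$ divides $k$ and $k<T$, set $\w^{(k+1)}=\frac1\ell\sum_{i=k-\ell+1}^k\x^{(i)}$ and compute $\nabla F(\w^{(k+1)})$. Otherwise set $\w^{(k+1)}=\w^{(k)}$.
\ENDFOR
\STATE \textbf{Return:} $\frac1T\sum_{k=1}^T\x^{(k)}$.
\end{algorithmic}
\end{algorithm}

Dual averaging would take $\z^{(k)}$ to be the projection of $\y^{(k-1)}$. Procedure AS may need about $K$ calls to respond to a change of target. Line 5 compensates by aiming at the predicted position of $\y$ after $2\theta$ further iterations.

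The full algorithm starts from a vertex $\tilde\x^{(0)}$ and lets $\tilde\x^{(s)}$ be the output of an epoch started at $\tilde\x^{(s-1)}$. That output is a known convex combination of $\x^{(0)}$ and the points $\z^{(k)}$, so it is feasible and its vertex representation is available. Write $\Delta=H(\tilde\x^{(0)})$.

\begin{Theorem}\label{thm:main}
Fix integers $1\le m\le n$ and $1\le r\le4K$, and set
\[
\theta=\frac{4K}r,\qquad\Lambda=\theta\sqrt\kappa+\frac{\sqrt{n\bar\kappa}}m,\qquad\eta=\frac1{10\mu\Lambda},\qquad T=\Big\lceil\max\Big(40\Lambda,\frac nm\Big)\Big\rceil,\qquad\rho=\frac{20\Lambda}T\le\frac12 .
\]
Each epoch makes $rT$ oracle calls and evaluates at most $4mT$ component gradients. For every $s\ge0$,
\[
\E\{F(\tilde\x^{(s)})-F^*\}\le\rho^s\Delta .
\]
Moreover, for every $\omega\in(0,1)$, with probability at least $1-\omega$,
\[
F(\tilde\x^{(s)})-F^*\le\rho^s\Delta/\omega\qquad\text{for all }s\ge0\text{ simultaneously}.
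\]
\end{Theorem}

\begin{Corollary}\label{cor}
Let $0<\epsilon\le\Delta/2$ and $\mathcal L=\log(\Delta/(\epsilon\omega))$. Error at most $\epsilon$ is reached with probability at least $1-\omega$ at each of the following costs.
\begin{description}
\item[(a)] With $m=r=1$: $O((n+\sqrt{n\bar\kappa}+K\sqrt\kappa)\mathcal L)$ iterations.
\item[(b)] With suitable $m$ and $r$ that do not depend on $\epsilon$ or $\omega$: $O((n+\sqrt{n\bar\kappa})\mathcal L)$ component gradients together with $O(K\sqrt\kappa\,\mathcal L)$ oracle calls.
\item[(c)] With $m=1$ and $r=\lceil K\rceil$: $O((n+\sqrt{n\bar\kappa})\lceil\mathcal L/\log(2+n/\bar\kappa)\rceil)$ component gradients.
\end{description}
\end{Corollary}

The proofs are in Appendix B. In both regimes, $\bar\kappa\ge n$ and $\bar\kappa<n$, the count in (c) has the order of the lower bounds of \cite{HXZ21} for incremental methods on strongly convex finite sums. We quote those bounds as a benchmark and do not reprove them for polytopes.

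\medskip\noindent\textbf{Remarks:}
\begin{description}
\item[1] The contraction factor per iteration in \cite[Theorem 1]{GIZ16} is at best $1-\rho_0$, where $\rho_0\le\Omega_{\cP}^2/(8N^2\kappa_0LD^2)$. Here $N$ is $p+1$ or $|V|$, and $\Omega_{\cP}$ is recalled in Lemma \ref{lem:geo}. That lemma gives $K\le4N^2D^2/\Omega_{\cP}^2$. Hence $1/\rho_0\ge4K\kappa$ when $\mu=2/\kappa_0$, which explains the second row of Table \ref{tab}.
\item[2] Drop steps use neither samples nor oracle calls, and they are not numerous. By Carath\'eodory's theorem, each epoch can be started with $|U|\le p+1$. An oracle call adds at most one vertex, so the epoch then has at most $rT+p$ drop steps.
\end{description}

\section{Block Coordinate Stochastic Frank-Wolfe Algorithm with Away-Steps}
Now let $\cP=\cP_{[1]}\times\dots\times\cP_{[q]}$. Block $j$ has its own oracle, diameter $D_j>0$, facial distance $\delta_j$ and constant $K_j=4D_j^2/\delta_j^2$. We keep a separate vertex representation for each block. Given positive probabilities $\pi_1,\dots,\pi_q$, replace line 5 of Algorithm \ref{alg:epoch} by the following.
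\begin{quote}
Starting from $\z=\z^{(k-1)}$, repeat $r$ times: draw $j$ independently from $\pi$, and apply AS in $\cP_{[j]}$ to $\z_{[j]}$ with target $(\y^{(k-1)}-2\eta\theta\bar\g^{(k-1)})_{[j]}$. Call the result $\z^{(k)}$.
\end{quote}
Calls that fall on different blocks can run in parallel. The other lines still operate on whole vectors.

\begin{Theorem}\label{thm:block}
Theorem \ref{thm:main} and Corollary \ref{cor} hold for the block algorithm with $K=\max_jK_j/\pi_j$, where an oracle call now means a call for a single block. In particular, $\pi_j\propto K_j$ gives $K=\sum_jK_j$.
\end{Theorem}

\noindent\textbf{Remark:} With $\pi_j\propto K_j$, a constant reduction of the error costs $O(K\sqrt\kappa)$ block oracle calls. The corresponding count in \cite[Theorem 2]{GIZ16} is at least of order $q^2/\rho_0$. Applying Lemma \ref{lem:geo} to each block and using $\sum_jD_j^2=D^2$ shows that $q^2/\rho_0\ge4q^2K\kappa$. For the box in the dual of a support vector machine, the blocks are intervals and $K=4p$.

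\section{Streaming Data and Unknown Constants}
Both results of this section hold for any number of blocks. The first concerns the sampling model of \cite{GIZ17}, in which exact gradients are never computed. Let $F$ be any convex function on $\mathbb R^p$ with an $L$-Lipschitz gradient that satisfies \eqref{qg}, with $\mu\le L$. Suppose that at each $\x\in\cP$ we can draw independent unbiased estimates of $\nabla F(\x)$ with mean squared error at most $\sigma^2$.

\begin{Theorem}\label{thm:stream}
Let $\hat\Delta>0$ be an upper bound on $\Delta$. Take $r=1$, $\theta=4K$, $\Lambda=\theta\sqrt\kappa$, $\eta=1/(10\mu\Lambda)$ and $T=\lceil64\Lambda\rceil$. Set $\beta=0$ and omit line 10. In epoch $s$, let $\g^{(k)}$ for $k\ge1$ be the mean of $m_s=\max\{1,\lceil10\cdot2^s\sigma^2/(\mu\Lambda\hat\Delta)\rceil\}$ estimates at $\x^{(k)}$, and let $\g^{(0)}$ be the mean of $\lceil\theta\rceil m_s$ estimates at $\x^{(0)}$. Then $\E H(\tilde\x^{(s)})\le2^{-s}\hat\Delta$. Expected error $\epsilon\le\hat\Delta/2$ is reached with
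\[
O\Big(K\sqrt\kappa\log\frac{\hat\Delta}\epsilon\Big)\text{ oracle calls}\qquad\text{and}\qquad O\Big(\frac{\sigma^2}{\mu\epsilon}+K\sqrt\kappa\log\frac{\hat\Delta}\epsilon\Big)\text{ samples}.
\]
\end{Theorem}

The term $\sigma^2/(\mu\epsilon)$ is that of optimal projection-based stochastic approximation \cite{GL13}.

We return to finite sums. Like the batch schedule of \cite{GIZ16}, the parameters of Theorem \ref{thm:main} involve constants that are hard to compute. A randomized form of the grid search in \cite{RA20} avoids them. Take $m=r=1$ and $\pi_j=1/q$. One \emph{trial} does the following.
\begin{description}
\item[1] Draw an integer $a\ge1$ with probability proportional to $2^{-a}/a^2$, and set $T=2^an$.
\item[2] Draw $\theta$ uniformly from the powers of two in $[1,T]$. Set $W=36\theta^2L+48n\bar L$ and $\eta=T/(8W)$.
\item[3] Run one epoch from the current point, and accept its output if it lowers $F$.
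\end{description}

\begin{Theorem}\label{thm:free}
Let $M=n+\sqrt{n\bar\kappa}+K\sqrt\kappa$. The trials use neither $K$ nor $\mu$. They reach expected error $\epsilon\le\Delta/2$ with an expected total of $O(M\log^3M\,\log(\Delta/\epsilon))$ oracle calls, component gradients and component values.
\end{Theorem}

The proofs are in Appendix C.

\section{Conclusion, Discussion and Future Work}
Away-steps need neither growing batches nor an assumption on drop steps to converge linearly. Aimed at a predicted target, they give an accelerated rate with one sample and one block oracle call per iteration. Our results are theoretical, and the constants have not been optimized. Three questions remain.
\begin{description}
\item[1] We prove no lower bound matching the term $K\sqrt\kappa$. Can it be reduced with equally cheap iterations?
\item[2] As in \cite{JZ13}, a full gradient is computed once every $\lceil n/m\rceil$ iterations. Can a table of stored derivatives replace it at the same rate?
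\item[3] Our algorithm uses a Euclidean metric, and our analysis uses the global facial distance, which can be very small. Is there a version that depends only on the optimal face?
\end{description}

\appendix
\section*{Appendix}
\section{Some Useful Lemmas}
Part (a) of the first lemma is known \cite{LJJ15,PR19}, and we include a short proof. Part (b) is used only for the comparisons with \cite{GIZ16}.

\begin{Lemma}\label{lem:geo}
(a) Let $\z$ be a convex combination of $U\subset V$. For all $\z'\in\cP$ and $\mb c\in\mathbb R^p$,
\[
\ip{\mb c}{\z-\z'}\le\frac{\norm{\z-\z'}}\delta\max_{\mb u\in U,\,\mb p\in V}\ip{\mb c}{\mb u-\mb p}.
\]
(b) Describe $\cP$ by linear inequalities. Let $\zeta$ be the smallest positive slack of a vertex, let $\phi$ be the largest norm of a row that is not tight on all of $\cP$, and let $\Omega_{\cP}=\zeta/\phi$. Then $\delta\ge\Omega_{\cP}/\dim\cP$.
\end{Lemma}
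\begin{proof}
(a) Assume $\z'\ne\z$. Let $\lambda$ be the weights of $\z$, and choose weights $\lambda'$ for $\z'$ that minimize $\norm{\lambda-\lambda'}_1$. Write $\lambda-\lambda'=\tau(\lambda^+-\lambda^-)$, where $\tau>0$ and $\lambda^\pm$ are probability vectors with disjoint supports. Let $\z^\pm$ be the points they represent. Then $\z-\z'=\tau(\z^+-\z^-)$, and $\lambda^+$ is supported in $U$.

Let $\mathcal G$ be the smallest face containing $\z^-$. Suppose that a vertex $\mb v$ in the support of $\lambda^+$ lies in $\mathcal G$. Since $\z^-$ is in the relative interior of $\mathcal G$, it has weights $\nu$ with $\nu_{\mb v}>0$. Then $\lambda-\tau\lambda^++\tau\nu$ is a nonnegative weight vector for $\z'$. Its $l_1$ distance from $\lambda$ is $\tau\norm{\lambda^+-\nu}_1<2\tau$, contradicting minimality. Hence $\mathcal G$ is proper and $\z^+\in\mathrm{conv}(V\setminus\mathcal G)$, so $\tau\le\norm{\z-\z'}/\delta$. Finally, $\ip{\mb c}{\z^+-\z^-}$ is at most the stated maximum, which is nonnegative.

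(b) For a nonempty proper face $\mathcal G$, choose at most $\dim\cP$ rows that are tight on $\mathcal G$, are not tight on all of $\cP$, and cut out $\mathrm{aff}\,\mathcal G$ within $\mathrm{aff}\,\cP$. The sum of their slacks is affine and $(\phi\dim\cP)$-Lipschitz. It is zero on $\mathcal G$ and at least $\zeta$ on $V\setminus\mathcal G$.
\end{proof}

Let $\Pi$ be the projection onto $\cP$, which appears only in the analysis. For $\z\in\cP$ define
\[
h(\z,\y)=\max_{\mb v\in\cP}\big\{\tfrac12\norm{\z-\y}^2-\tfrac12\norm{\mb v-\y}^2\big\}\ge0 .
\]

\begin{Lemma}\label{lem:h}
The function $h(\z,\cdot)$ is convex, and for all $\y$ and $\mb e$,
\begin{align}
h(\z,\y+\mb e)\le h(\z,\y)+\ip{\Pi\y-\z}{\mb e}+\tfrac12\norm{\mb e}^2\le2h(\z,\y)+\norm{\mb e}^2.\label{hsmooth}
\end{align}
\end{Lemma}
\begin{proof}
It is a maximum of affine functions of $\y$, hence convex. For $\mb v\in\cP$ we have $\norm{\mb v-\y}^2\ge\norm{\Pi\y-\y}^2+\norm{\mb v-\Pi\y}^2$. Therefore
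\[
\tfrac12\norm{\z-\y-\mb e}^2-\tfrac12\norm{\mb v-\y-\mb e}^2\le h(\z,\y)-\tfrac12\norm{\mb v-\Pi\y}^2+\ip{\mb v-\Pi\y}{\mb e}+\ip{\Pi\y-\z}{\mb e}.
\]
The two middle terms sum to at most $\frac12\norm{\mb e}^2$, which gives the first inequality. The projection inequality with $\mb v=\z$ gives $\frac12\norm{\z-\Pi\y}^2\le h(\z,\y)$, and the second inequality follows.
\end{proof}

From here on we work with the block algorithm and $K=\max_jK_j/\pi_j$. Section 2 is the case $q=1$.

\begin{Lemma}\label{lem:as}
Let $\z'$ be obtained from $\z$ by $r$ random block applications of AS with a fixed target $\y$. Then
\[
(1+r/K)\,\E h(\z',\y)\le h(\z,\y).
\]
\end{Lemma}
\begin{proof}
First consider one application on one polytope. A step $\gamma\mb d$ changes $h(\cdot,\y)$ by $\gamma\ip{\mb c}{\mb d}+\frac12\gamma^2\norm{\mb d}^2$. So the steps in line 3 do not increase $h$. They are finite in number because each one shrinks $U$.

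Let $\z$ now be the point that reaches line 4, and put $h=h(\z,\y)$ and $\Gamma=\ip{\mb c}{\mb u-\mb p}\ge0$. By Lemma \ref{lem:geo}(a),
\begin{align}
h=\ip{\mb c}{\z-\Pi\y}-\tfrac12\norm{\z-\Pi\y}^2\le\min\Big\{\frac{\Gamma^2}{2\delta^2},\ \ip{\mb c}{\z-\mb p}\Big\}.\label{gap}
\end{align}
Line 5 ensures $-\ip{\mb c}{\mb d}\ge\Gamma/2$. If $\mb d=\mb 0$, then $\Gamma=0$ and $h=0$. Otherwise there are two cases.

If $\gamma=-\ip{\mb c}{\mb d}/\norm{\mb d}^2$, the decrease is $\ip{\mb c}{\mb d}^2/(2\norm{\mb d}^2)\ge\Gamma^2/(8D^2)\ge\delta^2h/(4D^2)$.

If $\gamma=\gamma_{\max}<-\ip{\mb c}{\mb d}/\norm{\mb d}^2$, the step is not an away-step. Indeed, an away-step requires $|U|>1$, and the test in line 3 would then have succeeded. So $\mb d=\mb p-\z$ and $\gamma=1$. The decrease is at least $\frac12\ip{\mb c}{\z-\mb p}\ge h/2$, by \eqref{gap}.

Thus one application multiplies $h$ by at most $1-\delta^2/(4D^2)$. On a product, $h=\sum_jh_j$ is the sum of the corresponding block quantities. One random application decreases it in expectation by at least $\sum_j\pi_jh_j/K_j\ge h/K$. The claim follows from $(1+r/K)(1-1/K)^r\le1$.
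\end{proof}

The next two lemmas concern one epoch with a fixed starting point. They hold for all $\eta>0$, $\beta\ge0$, integers $T,\ell\ge1$, and
\begin{align}
\theta\ge\max(1,4K/r).\label{theta}
\end{align}
Put $\bxi^{(k)}=\g^{(k)}-\nabla F(\x^{(k)})$ and $\sigma_k^2=\E\norm{\bxi^{(k)}}^2$ for $0\le k\le T$. About the gradient estimates we use only that $\sigma_k<\infty$ and that $\bxi^{(k)}$ has mean zero given everything generated before $\g^{(k)}$. Let $\x^*$ be the point of $\cP^*$ nearest to $\x^{(0)}$, and write
\[
\g^*=\nabla F(\x^*),\qquad H_k=H(\x^{(k)}),\qquad\mb e^{(k)}=\nabla F(\x^{(k)})-\bar\g^{(k-1)}.
\]
Optimality and convexity give
\begin{align}
0\le\ip{\g^*}{\mb v-\x^*}\le H(\mb v)\qquad\text{for all }\mb v\in\cP.\label{opt}
\end{align}

\begin{Lemma}\label{lem:regret}
Under \eqref{theta},
\begin{align*}
\sum_{k=1}^T\E\ip{\nabla F(\x^{(k)})}{\z^{(k)}-\x^*}\le{}&\frac{\norm{\x^{(0)}-\x^*}^2}{2\eta}+2\theta H_0+\eta\theta^2\,\E\big\{\norm{\bar\g^{(0)}-\g^*}^2+\norm{\bar\g^{(T)}-\g^*}^2\big\}\\
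&+\eta\sum_{k=1}^T\big\{8\theta\,\E\norm{\mb e^{(k)}}^2+4\sigma_k^2\big\}.
\end{align*}
\end{Lemma}
\begin{proof}
Let $\mb t^{(k)}=\eta\theta\bar\g^{(k)}$ and $\mb t^*=\eta\theta\g^*$. Define
\[
\Phi(\z,\y,\mb t)=2h(\z,\y-\mb t)-\tfrac12\norm{\z-\y}^2+\tfrac12\norm{\x^*-\y}^2,\qquad\Phi_k=\Phi(\z^{(k)},\y^{(k)},\mb t^{(k)}).
\]
Fix $k$ and abbreviate $\y=\y^{(k-1)}$, $\mb t=\mb t^{(k-1)}$, $\z=\z^{(k)}$, $\mb e=\mb e^{(k)}$ and $\bxi=\bxi^{(k)}$.

\emph{The away-steps.} The identity
\[
\norm{\z-\y+\mb t}^2-\tfrac12\norm{\z-\y}^2=\tfrac12\norm{\z-\y+2\mb t}^2-\norm{\mb t}^2
\]
shows that $\Phi(\cdot,\y,\mb t)-h(\cdot,\y-2\mb t)$ is constant on $\cP$. The point $\y-2\mb t$ is the target in line 5, and $4/\theta\le r/K$. Lemma \ref{lem:as}, applied conditionally on the past, therefore gives
\begin{align}
\E\Big\{\Phi(\z,\y,\mb t)+\frac4\theta h(\z,\y-2\mb t)\Big\}\le\E\Phi_{k-1}.\label{step1}
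\end{align}

\emph{The gradient update.} Since $\eta\g^{(k)}=\mb t/\theta+\eta\mb e+\eta\bxi$ and $\mb t^{(k)}=\mb t+\eta\mb e+\eta\bxi$, we have
\[
\y^{(k)}-\mb t^{(k)}=\Big(1-\frac1\theta\Big)(\y-\mb t)+\frac1\theta(\y-2\mb t-2\eta\theta\mb e)-2\eta\bxi .
\]
Let $\E_k$ denote expectation given everything generated before $\g^{(k)}$. Under $\E_k$, only $\bxi$ is random, and it has mean zero. Apply the first inequality of \eqref{hsmooth} to the term $-2\eta\bxi$, then convexity, and then \eqref{hsmooth} to the term $-2\eta\theta\mb e$. Using $h\ge0$, we get
\begin{align*}
\E_kh(\z,\y^{(k)}-\mb t^{(k)})&\le\Big(1-\frac1\theta\Big)h(\z,\y-\mb t)+\frac1\theta h(\z,\y-2\mb t-2\eta\theta\mb e)+2\eta^2\E_k\norm{\bxi}^2\\
&\le h(\z,\y-\mb t)+\frac2\theta h(\z,\y-2\mb t)+4\eta^2\theta\norm{\mb e}^2+2\eta^2\E_k\norm{\bxi}^2 .
\end{align*}
Replacing $\y$ by $\y^{(k)}$ changes the sum of the last two terms of $\Phi$ by $-\eta\ip{\g^{(k)}}{\z-\x^*}$. Together with \eqref{step1}, this yields
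\begin{align}
\E\Phi_k\le\E\Phi_{k-1}-\eta\,\E\ip{\nabla F(\x^{(k)})}{\z^{(k)}-\x^*}+8\eta^2\theta\,\E\norm{\mb e^{(k)}}^2+4\eta^2\sigma_k^2.\label{step2}
\end{align}

\emph{The initial value.} By \eqref{opt}, $\ip{\mb t^*}{\x^{(0)}-\mb v}\le\eta\theta H_0$ for all $\mb v\in\cP$. Hence
\[
h(\x^{(0)},\x^{(0)}-\mb t^{(0)})=\max_{\mb v\in\cP}\big\{\ip{\mb t^{(0)}}{\x^{(0)}-\mb v}-\tfrac12\norm{\x^{(0)}-\mb v}^2\big\}\le\eta\theta H_0+\tfrac12\norm{\mb t^{(0)}-\mb t^*}^2 .
\]
So $\Phi_0\le\frac12\norm{\x^{(0)}-\x^*}^2+2\eta\theta H_0+\norm{\mb t^{(0)}-\mb t^*}^2$.

\emph{The final value.} For any $\z\in\cP$, $\y$ and $\mb t$, the choice $\mb v=(\z+\x^*)/2$ in the definition of $h$ gives
\[
2h(\z,\y-\mb t)\ge\tfrac12\norm{\z-\y+\mb t}^2-\tfrac12\norm{\x^*-\y+\mb t}^2+\tfrac14\norm{\z-\x^*}^2 .
\]
By \eqref{opt}, it follows that
\[
\Phi(\z,\y,\mb t)\ge\ip{\mb t}{\z-\x^*}+\tfrac14\norm{\z-\x^*}^2\ge\ip{\mb t-\mb t^*}{\z-\x^*}+\tfrac14\norm{\z-\x^*}^2\ge-\norm{\mb t-\mb t^*}^2 .
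\]
Sum \eqref{step2} over $k$, insert the bounds on $\Phi_0$ and $\Phi_T$, and divide by $\eta$.
\end{proof}

Let $B(\mb u,\mb v)=F(\mb u)-F(\mb v)-\ip{\nabla F(\mb v)}{\mb u-\mb v}$. We use the standard inequality \cite[Theorem 2.1.5]{Nes04}
\begin{align}
\norm{\nabla F(\mb u)-\nabla F(\mb v)}^2\le2L\,B(\mb u,\mb v),\label{coco}
\end{align}
which holds for every convex function on $\mathbb R^p$ with an $L$-Lipschitz gradient.

\begin{Lemma}\label{lem:epoch}
Assume \eqref{theta} and $\alpha=32\eta\theta L$. Let $\x^+$ be the output of the epoch, and let $S=\theta^2\sigma_0^2+\sum_{k=1}^T\sigma_k^2$. Then
\[
T\,\E H(\x^+)+\beta\sum_{k=1}^T\E B(\w^{(k)},\x^{(k)})\le\Big(\frac1{\eta\mu}+2\theta+36\eta\theta^2L+\beta\ell\Big)H_0+24\eta S .
\]
\end{Lemma}
\begin{proof}
We bound the left side of Lemma \ref{lem:regret}, which we call $R$, from above and from below. Put $c_{k,0}=(1-1/\theta)^k$ and $c_{k,i}=\theta^{-1}(1-1/\theta)^{k-i}$ for $1\le i\le k$, with $0^0=1$. For each $k$ these weights sum to one, $\bar\g^{(k)}=\sum_ic_{k,i}\g^{(i)}$, and $\bar\x^{(k)}=\sum_ic_{k,i}\x^{(i)}$. Define
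\[
\bar\bxi^{(k)}=\sum_{i=0}^kc_{k,i}\bxi^{(i)},\qquad\bar H_k=\sum_{i=0}^kc_{k,i}H_i,\qquad B_k=\sum_{i=0}^{k-1}c_{k-1,i}B(\x^{(i)},\x^{(k)}).
\]

\emph{Upper bound.} The $\bxi^{(i)}$ are martingale differences, so $\E\norm{\bar\bxi^{(k)}}^2=\sum_ic_{k,i}^2\sigma_i^2$. We have $c_{k,0}\le1$ and $\sum_kc_{k,0}^2\le\theta$. For $i\ge1$ we have $c_{k,i}\le1/\theta$ and $\sum_kc_{k,i}^2\le1/\theta$. Therefore
\[
\E\norm{\bar\bxi^{(k)}}^2\le S/\theta^2\quad(0\le k\le T),\qquad\sum_{k=0}^{T-1}\E\norm{\bar\bxi^{(k)}}^2\le S/\theta .
\]
By \eqref{opt}, $B(\x^{(i)},\x^*)\le H_i$. Jensen's inequality and \eqref{coco} now give
\[
\norm{\mb e^{(k)}}^2\le4LB_k+2\norm{\bar\bxi^{(k-1)}}^2,\qquad\norm{\bar\g^{(k)}-\g^*}^2\le4L\bar H_k+2\norm{\bar\bxi^{(k)}}^2 .
\]
Substitute these in Lemma \ref{lem:regret} and use \eqref{qg}. The noise terms total at most $(4+16+4)\eta S$, so
\begin{align}
R\le\Big(\frac1{\eta\mu}+2\theta\Big)H_0+4\eta\theta^2L(H_0+\E\bar H_T)+\alpha\sum_{k=1}^T\E B_k+24\eta S.\label{upper}
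\end{align}

\emph{Lower bound.} Line 6 of Algorithm \ref{alg:epoch} says that
\[
\z^{(k)}-\x^*=(\x^{(k)}-\x^*)+\alpha(\x^{(k)}-\bar\x^{(k-1)})+\beta(\x^{(k)}-\w^{(k)}).
\]
For every $\mb v$ we have $\ip{\nabla F(\x^{(k)})}{\x^{(k)}-\mb v}=H_k-H(\mb v)+B(\mb v,\x^{(k)})$. Taking $\mb v$ to be $\x^*$, each earlier $\x^{(i)}$, and $\w^{(k)}$, we obtain
\[
\ip{\nabla F(\x^{(k)})}{\z^{(k)}-\x^*}\ge H_k+\alpha\{H_k-\bar H_{k-1}+B_k\}+\beta\{H_k-H(\w^{(k)})+B(\w^{(k)},\x^{(k)})\}.
\]
The terms $H_k-\bar H_{k-1}=\theta(\bar H_k-\bar H_{k-1})$ telescope. Each snapshot $\w$ is used in at most $\ell$ iterations. The first is $\x^{(0)}$, and the others are averages of disjoint groups of $\ell$ iterates. Convexity and $H\ge0$ on $\cP$ thus give $\sum_{k=1}^TH(\w^{(k)})\le\ell H_0+\sum_{k=1}^TH_k$. Hence
\begin{align}
R\ge\sum_{k=1}^T\E H_k+\alpha\theta(\E\bar H_T-H_0)+\alpha\sum_{k=1}^T\E B_k-\beta\ell H_0+\beta\sum_{k=1}^T\E B(\w^{(k)},\x^{(k)}).\label{lower}
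\end{align}

Compare \eqref{upper} with \eqref{lower}. The sums of $\E B_k$ cancel. Since $\alpha\theta=32\eta\theta^2L$ and $\bar H_T\ge0$, the terms in $\E\bar H_T$ can be discarded. Finally, $TH(\x^+)\le\sum_{k=1}^TH_k$ by convexity.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:block} and Corollary \ref{cor}}
\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:block}]
Condition on the start of an epoch. The estimator in line 7 is unbiased, and $\sigma_0=0$. Bounding its variance by the second moment and applying \eqref{coco} to each $F_i$ gives
\[
\sigma_k^2\le\frac{\bar L}{mn}\sum_{i=1}^n\frac{\E\norm{\nabla F_i(\x^{(k)})-\nabla F_i(\w^{(k)})}^2}{L_i}\le\frac{2\bar L}m\,\E B(\w^{(k)},\x^{(k)}).
\]
As $\beta=48\eta\bar L/m$, we get $24\eta S\le\beta\sum_k\E B(\w^{(k)},\x^{(k)})$. For any $\eta$ and $T$, and any $\theta$ satisfying \eqref{theta}, Lemma \ref{lem:epoch} therefore gives
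\begin{align}
\E H(\x^+)\le\frac1T\Big\{\frac1{\eta\mu}+2\theta+\eta\Big(36\theta^2L+\frac{48\bar L\ell}m\Big)\Big\}H_0.\label{master}
\end{align}
The parameters of Theorem \ref{thm:main} satisfy \eqref{theta}, and $\ell\le2n/m$. The expression in braces is then at most
\[
10\Lambda+2\theta+\frac{3.6\,\theta^2\kappa+9.6\,n\bar\kappa/m^2}\Lambda\le10\Lambda+5.6\,\theta\sqrt\kappa+9.6\frac{\sqrt{n\bar\kappa}}m\le20\Lambda .
\]
So $\rho^{-s}H(\tilde\x^{(s)})$ is a nonnegative supermartingale with initial value $\Delta$. This proves the bound in expectation. By Ville's maximal inequality, such a process ever exceeds $\Delta/\omega$ with probability at most $\omega$.

Each application of AS calls the oracle once. The number of component gradients in an epoch is at most $2mT+n\lceil T/\ell\rceil\le3mT+n\le4mT$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The argument applies to any number of blocks. By the theorem, $\lceil\mathcal L/\log(1/\rho)\rceil=O(\mathcal L)$ epochs suffice. Put $G=n+\sqrt{n\bar\kappa}$ and $C=K\sqrt\kappa$. Since $1\le\kappa\le\bar\kappa\le n\kappa$, we have $\sqrt\kappa\le G\le2n\sqrt\kappa$.

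(a) For $m=r=1$ we have $T=O(G+C)$.

(b) If $G\ge C$, take $r=1$ and $m=\lceil G/C\rceil\le2G/C\le n$. Then $\Lambda\le5C$ and $n/m\le C$, so $T\le201C$. If $G<C$, take $m=1$ and $r=\lceil C/G\rceil\le2C/G\le2K$. Then $\Lambda\le5G$, so $T\le201G$. In both cases $mT=O(G)$ and $rT=O(C)$.

(c) Here $\theta\le4$, so $\Lambda\le5\sqrt{n\bar\kappa}$ and $n\le T\le201G$. Thus $\rho\le\min\{1/2,\,100\sqrt{\bar\kappa/n}\}$, and $\log(1/\rho)$ is at least an absolute constant times $\log(2+n/\bar\kappa)$.
\end{proof}

\section{Proofs of Theorems \ref{thm:stream} and \ref{thm:free}}
\begin{proof}[Proof of Theorem \ref{thm:stream}]
Lemmas \ref{lem:regret} and \ref{lem:epoch} do not use the finite-sum structure. In epoch $s$ we have $S\le(\theta+T)\sigma^2/m_s\le2T\sigma^2/m_s$. Also $1/(\eta\mu)+2\theta+36\eta\theta^2L\le16\Lambda\le T/4$. Lemma \ref{lem:epoch} with $\beta=0$ gives
\[
\E H(\tilde\x^{(s)})\le\frac14\E H(\tilde\x^{(s-1)})+\frac{4.8\,\sigma^2}{\mu\Lambda m_s}\le\frac14\E H(\tilde\x^{(s-1)})+2^{-s-1}\hat\Delta .
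\]
The error bound follows by induction. The first $s_*=\lceil\log_2(\hat\Delta/\epsilon)\rceil$ epochs make $Ts_*$ oracle calls. They use at most
\[
2T\sum_{s=1}^{s_*}m_s\le2Ts_*+\frac{80\,T\sigma^2}{\mu\Lambda\epsilon}
\]
samples, and $T=O(\Lambda)=O(K\sqrt\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
The normalizing sum $\sum_a2^{-a}/a^2$ lies in $[1/2,1]$. Hence $\E T\le2n\sum_aa^{-2}\le4n$, and a trial has expected cost $O(n)$, including the evaluation of $F$.

Let $\theta_*$ be the power of two in $[4K,8K)$, and let $W_*$ be the corresponding value of $W$. Let $T_*=2^{a_*}n$, where $a_*\ge1$ is the smallest integer with $T_*\ge8\sqrt{W_*/\mu}$. Then $48\theta_*\le T_*=O(M)$. A trial draws the pair $(T_*,\theta_*)$ with probability
\[
\tau\ge\frac{2^{-a_*}}{a_*^2(1+\log_2T_*)}\ge\frac n{T_*(1+\log_2T_*)^3}.
\]
For this pair \eqref{theta} holds and $\ell=n$. By \eqref{master}, the expected error is then multiplied by at most
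\[
\frac{8W_*}{\mu T_*^2}+\frac{2\theta_*}{T_*}+\frac18\le\frac18+\frac1{24}+\frac18<\frac12 .
\]
No trial increases the error. The expected error after $s$ trials is therefore at most $(1-\tau/2)^s\Delta$. Taking $s=\lceil(2/\tau)\log(\Delta/\epsilon)\rceil$ completes the proof.
\end{proof}

\end{document}
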